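\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bTh}{\boldsymbol{\Theta}}\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cH}{\mathcal{H}}\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\EB}{\cE_{\mathrm B}}\newcommand{\EW}{\cE_{\mathrm W}}\newcommand{\EP}{\cE_{\mathrm P}}
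\newcommand{\rP}{\mathrm{P}}\newcommand{\rQ}{\mathrm{Q}}\newcommand{\rE}{\mathrm{E}}
\newcommand{\rF}{\mathrm{F}}\newcommand{\ri}{\mathrm{i}}
\newcommand{\KL}{\mathrm{KL}}\newcommand{\CN}{\mathrm{CN}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\textbf{For Gaussian Time Series with Continuous Positive Spectra, a Raw-Periodogram Classifier Attains the Bayes Error Exponent Only If Whittle's Does}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral classifiers commonly keep only the periodogram of a signal, replace the Gaussian likelihood by Whittle's, and discard the frequencies at which the classes agree. We determine what each step costs in the exponential rate of the misclassification probability. The two classes are centered, stationary and Gaussian, with known, continuous, positive definite spectral density matrices. The periodogram is raw, that is, untapered and taken at the Fourier frequencies. In every fixed dimension we find the exact error exponents of the Whittle classifier and of the best classifier that is an arbitrary function of the periodogram matrices. Either both equal the Bayes exponent or both are strictly smaller, and two operator inequalities decide which. The first case holds for all spectra with eigenvalues in $[1,\kappa]$ if and only if $\kappa\le 3.591\ldots$, the root of $\kappa\ln\kappa=\kappa+1$. Beyond this point, the worst-case fraction of the Bayes exponent is an explicit function asymptotic to $2/\kappa$ for the Whittle classifier, and has order $\kappa^{-2/3}$ for the best periodogram classifier. Discarding frequencies at which the two spectra coincide can reduce the best periodogram exponent by an arbitrarily large factor. Finally, for fixed $\kappa$, under equicontinuity conditions and with diverging total signal, tapering a bounded number of observations and recentering the intercept restores the Bayes exponent, however fast the dimension grows.
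\end{abstract}

\section{Introduction}\label{intro}

Let $X(0),\ldots,X(T-1)$ be a stretch of a centered stationary Gaussian series in $\mathbb{R}^p$, carrying a label $Y\in\{1,2\}$ with fixed prior probabilities $\pi_1,\pi_2>0$. In class $l$ the series has spectral density matrix (SDM) $\bS_l$, so that
\[
\rE[X(t+h)X(t)^\top\mid Y=l]=\int_{-1/2}^{1/2}e^{2\pi\ri h\omega}\bS_l(\omega)\,d\omega .
\]
Put $\bTh_l=\bS_l^{-1}$ and $\bD=\bTh_2-\bTh_1$. We write $R(\delta)$ for the misclassification probability of a classifier $\delta$, and $R_{\mathrm B}$ for that of the Bayes classifier, which uses the exact Gaussian likelihoods.

For a series $\bz=(z(0),\ldots,z(T-1))$, let $z_k=T^{-1/2}\sum_tz(t)e^{-2\pi\ri\omega_kt}$, where $\omega_k=k/T$, and let $T'=\lfloor T/2\rfloor-1$. The Whittle classifier $\delta_{\mathrm W}$ chooses class 1 when
\begin{equation}\label{disc}
\cL(\bz)=\ln\frac{\pi_1}{\pi_2}+\sum_{k=1}^{T'}\Big[z_k^*\bD(\omega_k)z_k-\ln\det\{\bI+\bD(\omega_k)\bS_1(\omega_k)\}\Big]>0 .
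\end{equation}
\citet{roy} base an explainable classifier for high-dimensional EEG data on this rule. They estimate a sparse $\bD$ and remove the `noise' frequencies, at which $\bD(\omega)=\mathbf 0$. Their theorems concern the estimates. They leave open how the classifier compares with the Bayes classifier, because this depends on the gap between the Gaussian and Whittle likelihoods.

Three reductions separate their approach from the Bayes classifier. The series is replaced by the periodogram matrices $z_kz_k^*$, from which band powers, coherences and partial coherences are computed. These matrices are combined as if they were independent. Finally, the noise frequencies are dropped. We ask what each reduction costs. For two fixed classes, $R_{\mathrm B}$ and $R(\delta_{\mathrm W})$ both tend to zero exponentially in $T$, so their difference says little. We therefore study the limit of $\ln R(\delta)/\ln R_{\mathrm B}$, which we call the \emph{efficiency} of $\delta$. A classifier of efficiency $1/3$ needs a recording three times as long as the Bayes classifier needs to reach the same small error.

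Earlier work gives reasons to expect no loss. The exponent of $R_{\mathrm B}$ is the Chernoff information computed as if the $z_k$ were independent \citep{coursol,kazakos}, and such spectral divergences underlie the discriminant analysis of \citet{kst}. For smooth positive scalar spectra, the exact and Whittle laws are contiguous \citep{cgr}, and the two experiments are asymptotically equivalent \citep{gnz}. However, neither property controls the rate of an exponentially small probability. \citet{subbarao} express the difference between the likelihoods as a boundary correction, and \citet{dahlhaus} shows how tapering reduces leakage in estimation. In high dimensions, \citet{caizhang} bound the excess risk of sparse quadratic discriminant analysis when the separation is bounded, and \citet{hell1,hell2} study estimation and inference for $\bD$.

The closest work concerns large deviations of a single quadratic form in a stationary Gaussian series. \citet{bryc}, \citet{bgr} and \citet{bbb} showed that outlying eigenvalues of products of Toeplitz matrices can change the rate function. That mechanism is theirs, and our formula for the exponent of $\delta_{\mathrm W}$ adapts it to the block circulant form in \eqref{disc}. A result about one quadratic form does not tell us whether another function of the same features would do better. Answering that question is our main task.

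\vspace{0.4cm}
\noindent\textbf{Our contribution}: The spectra are known, continuous and positive definite throughout. The dimension is arbitrary but fixed, except in the last item.
\begin{itemize}
\item \textit{Exact exponents}: We find the error exponent of $\delta_{\mathrm W}$, and the best exponent over all measurable functions of the periodogram matrices on a given finite union of bands (Theorem \ref{thm1}).
\item \textit{A dichotomy}: If the Whittle classifier is not fully efficient, then no function of the periodogram matrices is. We give a necessary and sufficient condition for this to happen (Theorem \ref{thm2}).
\item \textit{A sharp threshold}: Spectra with eigenvalues in $[1,\kappa]$ are always safe exactly when $\kappa\ln\kappa\le\kappa+1$. For larger $\kappa$ we find the exact worst-case efficiency of $\delta_{\mathrm W}$, and the order $\kappa^{-2/3}$ of that of the best periodogram classifier (Theorem \ref{thm3}).
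\item \textit{Noise frequencies can be useful}: Even error-free frequency screening can reduce the best periodogram exponent by an arbitrarily large factor, if $\kappa$ is unrestricted (Theorem \ref{thm4}).
\item \textit{A dimension-free repair}: For fixed $\kappa$, under equicontinuity and diverging total signal, a bounded taper and a recentered intercept give efficiency one, with no condition on the growth of $p$ (Theorem \ref{thm5}).
\end{itemize}
Section \ref{method} introduces the objects in our formulas, and Section \ref{thprop} states the results. Section \ref{example} works out an autoregressive example, and Section \ref{limit} discusses limitations. The proofs are in Appendix \ref{appen}.

\section{Methodology}\label{method}

{\it Notations and definitions:} We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\rF$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. The circular complex Gaussian law with mean $m$ and covariance $\bS$ is $\CN(m,\bS)$, and $\KL$ is the Kullback--Leibler divergence. If $Z$ has law $\mu$ on $\mathbb C^p$, the \emph{phase average} $\bar\mu$ is the law of $e^{\ri\theta}Z$, where $\theta$ is uniform on $[0,2\pi)$ and independent of $Z$. The law of $ZZ^*$ depends only on $\bar\mu$. Positive constants $c,C$ may change from line to line.

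A \emph{symbol} is a continuous $1$-periodic function $\bF$ with values in $\mathbb C^{p\times p}$ and $\bF(-\omega)=\overline{\bF(\omega)}$. Its coefficients $\bF_h=\int_{-1/2}^{1/2}e^{2\pi\ri h\omega}\bF(\omega)d\omega$ are real matrices. For $0\le\alpha\le1$ let
\[
\bTh^{(\alpha)}=\bTh_1+\alpha\bD,\qquad \bS^{(\alpha)}=(\bTh^{(\alpha)})^{-1},\qquad g_\alpha(r)=\ln(1-\alpha+\alpha r)-\alpha\ln r .
\]
If $r_1(\omega)\ge\cdots\ge r_p(\omega)$ are the eigenvalues of $\bTh_2(\omega)\bS_1(\omega)$, the \emph{Chernoff function} is
\[
\psi(\alpha)=\int_0^{1/2}\sum_{i=1}^pg_\alpha(r_i(\omega))\,d\omega .
\]
When $\bD\not\equiv\mathbf 0$, it is strictly concave and vanishes at $0$ and $1$. Its maximizer is denoted by $\alpha_*$.

\subsection{The boundary operator}\label{boundary}

The Fourier transform wraps the series around a circle, so that its last observation sits next to its first. Whittle's model treats these two observations as neighbors, whereas they are in fact nearly independent. The following operator describes the true covariance near this junction.

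Let $\cH=\ell^2(\mathbb Z;\mathbb R^p)$, and write $\hat v(\omega)=\sum_tv_te^{-2\pi\ri\omega t}$ for $v\in\cH$. Let $\bL(\bF)$ be the operator on $\cH$ that multiplies $\hat v$ by $\bF$. Let $\bP_+$ and $\bP_-$ be the projections on the coordinates $t\ge0$ and $t<0$. Define
\[
\bPhi(\bF)=\bP_+\bL(\bF)\bP_++\bP_-\bL(\bF)\bP_-,\qquad \bPhi_l=\bPhi(\bS_l).
\]
These definitions also make sense for bounded measurable $\bF$. The operator $\bPhi_l$ is the covariance of a series whose past and future come from two independent copies of class $l$. Two numbers summarize its effect:
\begin{equation}\label{udef}
\begin{aligned}
u_1&=\max\{u\in[0,1]:\bPhi_1^{-1}+u\bL(\bD)\succeq\mathbf 0\},\\
u_2&=\max\{u\in[0,1]:\bPhi_2^{-1}-u\bL(\bD)\succeq\mathbf 0\}.
\end{aligned}
\end{equation}

\subsection{The cost of a frequency profile}

A \emph{profile} is a measurable family $\mu=(\mu_\omega)_{0<\omega<1/2}$ of probability laws on $\mathbb C^p$ with $\iint\|z\|^2\mu_\omega(dz)d\omega<\infty$. It describes how the coefficients $z_k$ are distributed near each frequency. Its \emph{mean} is the sequence $m\in\cH$ with $\hat m(\omega)=\int z\,\mu_\omega(dz)$ on $(0,1/2)$. Its \emph{cost} in class $l$ is
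\begin{equation}\label{cost}
J_l(\mu)=\int_0^{1/2}\KL\big\{\mu_\omega\,\|\,\CN(\hat m(\omega),\bS_l(\omega))\big\}\,d\omega+\frac12\langle m,\bPhi_l^{-1}m\rangle .
\end{equation}
Under Whittle's model the cost would be the same with $\bL(\bTh_l)$ in place of $\bPhi_l^{-1}$. Thus the models differ only in the price of the mean. A nonzero mean corresponds to values of order $\sqrt T$ near the two ends of the recording, which shift all Fourier coefficients at once.

\subsection{Classification methods}\label{rules}

Let $U\subseteq(0,1/2)$ be a finite union of open intervals. A \emph{periodogram classifier on $U$} is any measurable function of $(z_kz_k^*:\omega_k\in U,\ 1\le k\le T')$ with values in $\{1,2\}$. It may depend on $T$ and on the true spectra. Let $R_{\mathrm P}(U)$ be the smallest risk of such a classifier. Any rule trained on these features has risk at least $R_{\mathrm P}(U)$, whatever the independent training sample.

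For the repair we use the taper $h(t)=\min\{1,(t+1)/\ell,(T-t)/\ell\}$, where $\ell\ge1$ is an integer. It changes fewer than $2\ell$ observations, and $\ell=1$ means no taper. Let $z_k^{(\ell)}$ be the Fourier coefficients of $h(t)z(t)$, and let $Q_\ell=\sum_{k=1}^{T'}z_k^{(\ell)*}\bD(\omega_k)z_k^{(\ell)}$. The classifier $\delta_\ell$ chooses class 1 when
\begin{equation}\label{tapered}
\cL_\ell=\ln\frac{\pi_1}{\pi_2}+Q_\ell-\sum_{k=1}^{T'}\ln\det(\bI+\bD\bS_1)(\omega_k)-\beta_\ell>0 .
\end{equation}
Here $\beta_\ell=\rE[Q_\ell\mid Y=1]-\sum_{k=1}^{T'}\tr(\bD\bS_1)(\omega_k)$ recenters the statistic. Only frequencies with $\bD(\omega_k)\ne\mathbf 0$ enter $Q_\ell$.

\section{Theoretical properties}\label{thprop}

Theorems \ref{thm1}--\ref{thm4} use the following assumption.
\begin{enumerate}
\item[A1.] The SDMs $\bS_1\not\equiv\bS_2$ are continuous and do not depend on $T$. For some $\kappa>1$, they satisfy $\bI\preceq\bS_l(\omega)\preceq\kappa\bI$ for all $\omega$ and $l=1,2$.
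\end{enumerate}
Multiplying both spectra by the same constant changes none of the risks. The lower bound $\bI$ is therefore only a normalization, and $\kappa$ bounds the dynamic range of the pair.

\subsection{Exact error exponents}

\begin{theorem}\label{thm1}
Assume A1, and let $U$ be as in Section \ref{rules}. As $T\to\infty$, the quantities $-T^{-1}\ln R_{\mathrm B}$, $-T^{-1}\ln R(\delta_{\mathrm W})$ and $-T^{-1}\ln R_{\mathrm P}(U)$ converge, respectively, to
\begin{enumerate}
\item $\EB=\psi(\alpha_*)$,
\item $\EW=\min\big\{\psi(\min\{\alpha_*,u_1\}),\ \psi(\max\{\alpha_*,1-u_2\})\big\}$,
\item $\EP(U)=\inf\max\{J_1(\mu^1),J_2(\mu^2)\}$, where the infimum is over pairs of profiles with $\bar\mu^1_\omega=\bar\mu^2_\omega$ for almost every $\omega\in U$.
\end{enumerate}
\end{theorem}

Part 1 is the classical formula and is included for comparison. Part 3 says that the best periodogram classifier fails at the cheapest pair of profiles that look the same once phases are removed. Write $\EP=\EP((0,1/2))$. Clearly $\EW\le\EP\le\EB$.

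\begin{theorem}\label{thm2}
Under A1, the following statements are equivalent.
\begin{enumerate}
\item The Whittle classifier attains the Bayes exponent: $\EW=\EB$.
\item Some sequence of periodogram classifiers attains it: $\EP=\EB$.
\item $\bPhi_1^{-1}+\alpha_*\bL(\bD)\succeq\mathbf 0$ and $\bPhi_2^{-1}-(1-\alpha_*)\bL(\bD)\succeq\mathbf 0$.
\end{enumerate}
\end{theorem}

When the third statement fails, the features themselves have lost information. No reweighting of frequencies, bias correction or nonlinear learner applied to the periodogram matrices can recover the Bayes exponent.

\subsection{Worst-case efficiency}

Let $\kappa_*=3.591\ldots$ be the root of $\kappa\ln\kappa=\kappa+1$. Put $e(\kappa)=1$ for $1<\kappa\le\kappa_*$. For $\kappa>\kappa_*$ put
\[
e(\kappa)=\frac{1}{y-1-\ln y}\left\{\frac{2\kappa\ln\kappa}{\kappa^2-1}-\ln\frac{\kappa+1}{\kappa-1}\right\},\qquad\text{where } y=\frac{\kappa\ln\kappa}{\kappa-1}.
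\]
For instance, $e(10)\approx0.427$ and $e(100)\approx0.034$. As $\kappa\to\infty$, $e(\kappa)\sim2/\kappa$.

\begin{theorem}\label{thm3}
Fix $p\ge1$ and $\kappa>1$, and take infima over all $p$-dimensional pairs satisfying A1 with this $\kappa$. Then
\begin{enumerate}
\item $\inf\EW/\EB=e(\kappa)$;
\item $\inf\EP/\EB=1$ if and only if $\kappa\le\kappa_*$;
\item $c\kappa^{-2/3}\le\inf\EP/\EB\le C\kappa^{-2/3}$, with absolute constants $c$ and $C$;
\item every such pair satisfies $\EB-\EP\le2\ln\kappa$.
\end{enumerate}
Parts 1--3 remain true if only one entry of $\bD$ is allowed to be nonzero.
\end{theorem}

Sparsity of $\bD$ thus gives no protection. Part 4 shows that the two losses scale differently with $p$. Taking $p$ independent copies of a scalar pair multiplies $\psi$ by $p$ and leaves $u_1,u_2$ unchanged. Hence for $\kappa>\kappa_*$ the Whittle loss $\EB-\EW$ can grow linearly in $p$, while the unavoidable loss $\EB-\EP$ stays bounded.

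\subsection{Screening of frequencies}

In Whittle's model, a frequency with $\bS_1(\omega)=\bS_2(\omega)$ is useless. For the actual series it can reveal an unusual value at the ends of the recording, which would otherwise be mistaken for extra power in the signal band.

\begin{theorem}\label{thm4}
There is an absolute constant $c>0$ with the following property. For every $\eta>0$ there is a scalar pair, satisfying A1 for some $\kappa$, whose signal set $U=\{\omega\in(0,1/2):\bD(\omega)\ne0\}$ is an interval and for which
\[
\EP\ge c\,\EB\qquad\text{and}\qquad\EP(U)\le\eta\,\EB .
\]
\end{theorem}

\subsection{Efficient classification in high dimensions}

We now let $p$ and the spectra vary with $T$. Put $\Delta^2=\int_{-1/2}^{1/2}\|\bD(\omega)\|_\rF^2\,d\omega$.
\begin{enumerate}
\item[A2.] There are a fixed $\kappa>1$ and a fixed bounded function $w$, with $w(x)\to0$ as $x\downarrow0$, such that $\bI\preceq\bS_l\preceq\kappa\bI$ and
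\[
\|\bS_l(\omega)-\bS_l(\omega')\|\le w(|\omega-\omega'|),\qquad\|\bD(\omega)-\bD(\omega')\|_\rF\le\Delta\,w(|\omega-\omega'|).
\]
Moreover, $T\Delta^2\to\infty$.
\end{enumerate}
Every fixed pair satisfying A1 satisfies A2. The matrices $\bS_l$ and $\bTh_l$ may be dense, and $p$ is unrestricted.

\begin{theorem}\label{thm5}
Assume A2 and let $T\to\infty$.
\begin{enumerate}
\item There is $\ell_0$, depending only on $\kappa$ and $w$, such that $\ln R(\delta_\ell)/\ln R_{\mathrm B}\to1$ whenever $\ell\ge\ell_0$ and $\ell=o(T)$.
\item Without a taper, that is, for $\ell=1$, we have $\liminf\ln R(\delta_\ell)/\ln R_{\mathrm B}\ge e(\kappa)$.
\item If every $\bD(\omega)$ has at most $s$ nonzero entries and $s=O(\Delta^2)$, both statements also hold with $\beta_\ell$ replaced by zero. In that case the second applies to $\delta_{\mathrm W}$ itself.
\end{enumerate}
\end{theorem}

By Theorem \ref{thm3}, the constant in part 2 cannot be improved. Part 1 shows that after tapering, all three reductions of Section \ref{intro} are free on the exponential scale.

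\section{An autoregressive example}\label{example}

Let both classes be scalar AR(1) series with the same coefficient $a$, $|a|<1$, and with innovation variances $1$ and $\sigma^2>1$. Then $\bS_1(\omega)=|1-ae^{-2\pi\ri\omega}|^{-2}$ and $\bS_2=\sigma^2\bS_1$. The precision form of two independent half-line AR(1) series is
\begin{equation}\label{ar}
\langle v,\bPhi_1^{-1}v\rangle=(1-a^2)v_0^2+\sum_{t\ne0}(v_t-av_{t-1})^2 .
\end{equation}
Hence $\bL(\bTh_1)-\bPhi_1^{-1}$ acts only on $(v_{-1},v_0)$, with matrix $\left(\begin{smallmatrix}a^2&-a\\-a&a^2\end{smallmatrix}\right)$. The corresponding block of $\bL(\bS_1)$ is $(1-a^2)^{-1}\left(\begin{smallmatrix}1&a\\a&1\end{smallmatrix}\right)$, and the product of the two matrices has eigenvalues $\pm a$. So $\bPhi_1^{-1}\succeq\lambda\bL(\bTh_1)$ exactly when $\lambda\le1-|a|$. This gives
\[
u_1=\min\Big\{1,\frac{1-|a|}{1-\sigma^{-2}}\Big\},\qquad u_2=1,\qquad\alpha_*=\frac1{1-\sigma^{-2}}-\frac1{\ln\sigma^2}.
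\]
By Theorem \ref{thm2}, periodogram classifiers can attain the Bayes exponent if and only if
\[
|a|\le\frac{1-\sigma^{-2}}{\ln\sigma^2}.
\]
For a doubling of the variance, the threshold is $0.721\ldots$. Table \ref{tab} shows that the loss is substantial at ordinary levels of autocorrelation. A simulation that draws the Fourier coefficients independently, as in \citet{roy}, cannot display this effect.

\begin{table}[ht]
\centering\small
\caption{Efficiency of the Whittle classifier for $\sigma^2=2$, evaluated from Theorem \ref{thm1}.}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$a$&0.70&0.80&0.90&0.95&0.99\\\hline
$\EW/\EB$&1&0.907&0.558&0.302&0.064\\\hline
\end{tabular}
\end{table}

\section{Concluding remarks}\label{limit}

On the exponential scale, the Gaussian and Whittle likelihoods differ through one compact operator attached to the ends of the recording. This operator decides whether the raw periodogram supports efficient classification, and a short taper removes its effect.

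The impossibility statements apply to trained classifiers, but the attainability statements assume known spectra. We do not study how much training data is needed to reach these exponents. The exact formulas are for fixed $p$, and only Theorem \ref{thm5} lets $p$ grow. Efficiency one concerns the logarithm of the risk and does not imply $R(\delta)/R_{\mathrm B}\to1$. Spectra with jumps, zeros or poles are not covered. The sharp constant in the $\kappa^{-2/3}$ law also remains open.

\appendix
\section{Appendix}\label{appen}

\subsection{Notations}

For a symbol $\bF$, let $\bSig_T(\bF)=(\bF_{t-t'})_{0\le t,t'<T}$ be its block Toeplitz matrix. Let $\bC_T(\bF)$ be the block circulant matrix that multiplies $z_k$ by $\bF(\omega_k)$ for $0\le k<T$. Each of $\bSig_T(\bF)$, $\bC_T(\bF)$, $\bL(\bF)$ and $\bPhi(\bF)$ is linear and order preserving in $\bF$, and has norm at most $\sup_\omega\|\bF(\omega)\|$.

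Put $\bSig_l=\bSig_T(\bS_l)$. The law of class $l$ is $\rP_l=N(0,\bSig_l)$, with expectation $\rE_l$. Whittle's law is $\rP_l^\circ=N(0,\bC_T(\bS_l))$. Under it, $z_1,\ldots,z_{T'}$ are independent and $z_k\sim\CN(0,\bS_l(\omega_k))$.

At most three Fourier frequencies are not of the form $\pm\omega_k$ with $1\le k\le T'$. We call them \emph{omitted}. Let $\bW$ be $\bC_T(\bD)$ with the symbol set to zero at these frequencies. The quadratic term in \eqref{disc} is then $\frac12\bz^\top\bW\bz$.

Direct calculation gives $\psi'(\alpha)=\int_0^{1/2}\{\tr(\bD\bS^{(\alpha)})-\ln\det(\bTh_2\bS_1)\}d\omega$. The profile $\gamma^\alpha_\omega=\CN(0,\bS^{(\alpha)}(\omega))$ has costs
\begin{equation}\label{tilt}
J_1(\gamma^\alpha)=\psi(\alpha)-\alpha\psi'(\alpha),\qquad J_2(\gamma^\alpha)=\psi(\alpha)+(1-\alpha)\psi'(\alpha).
\end{equation}
The Hellinger distance is defined by $d_H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, and $d_H^2\le\KL$. Neither $d_H$ nor $\KL$ increases when both laws are projected or phase averaged.

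\subsection{Proofs and Mathematical Details}

Assumption A1 is in force until Lemma \ref{dimfree}. We embed $\mathbb R^{pT}$ in $\cH$ by moving each time $t\ge T/2$ to $t-T$, and we extend matrices by zero. We use two elementary facts about symmetric matrices on $\mathbb R^{pT}$.
\begin{enumerate}
\item[(F1)] If $\bA_T\to\bA$ strongly and $\bB_T\to\bB$ in norm, with $\bB$ compact, then $\bA_T\bB_T\bA_T\to\bA\bB\bA$ in norm.
\item[(F2)] If $\bB_T$ converges in norm to a compact operator and $\bI+\bB_T\succeq c\bI$, then $\ln\det(\bI+\bB_T)=o(T)$.
\end{enumerate}
The first follows by finite-rank approximation of $\bB$. The second holds because, for each $\epsilon>0$, only boundedly many eigenvalues of $\bB_T$ exceed $\epsilon$ in modulus.

\begin{lemma}\label{compact}
The operator $\bK_l=\bL(\bTh_l)-\bPhi_l^{-1}$ is compact, and $\bK_{l,T}=\bC_T(\bTh_l)-\bSig_l^{-1}$ converges to it in norm. Moreover, $\ln\det\bSig_l=\ln\det\bC_T(\bS_l)+o(T)$. Consequently, with a nonrandom remainder,
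\begin{equation}\label{ratio}
\ln\frac{d\rP_l}{d\rP_l^\circ}(\bz)=\frac12\langle\bz,\bK_{l,T}\bz\rangle+o(T).
\end{equation}
\end{lemma}

\begin{proof}
Let $\bF$ be a trigonometric polynomial of degree $q$, and let $T>4q$. Then $\bSig_T(\bF)-\bC_T(\bF)$ consists of two corner blocks. After the embedding it equals $\bPhi(\bF)-\bL(\bF)$, which has finite rank. Also, $\bC_T(\bF)v=\bL(\bF)v$ for each finitely supported $v$ and all large $T$.

By uniform approximation, $\bC_T(\bF)\to\bL(\bF)$ strongly for every symbol. In the same way, $\bB_T=\bSig_l-\bC_T(\bS_l)$ converges in norm to the compact operator $\bPhi_l-\bL(\bS_l)$. Put $\bA_T=\bC_T(\bTh_l^{1/2})$. Then $\bI+\bA_T\bB_T\bA_T\succeq\kappa^{-1}\bI$ and
\[
\bK_{l,T}=\bA_T\{\bI-(\bI+\bA_T\bB_T\bA_T)^{-1}\}\bA_T .
\]
Two applications of (F1) give the convergence and the compactness. Applying (F2) to $\bA_T\bB_T\bA_T$ gives the claim about determinants.
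\end{proof}

Let $J_l^\circ(\mu)=\int_0^{1/2}\KL\{\mu_\omega\|\CN(0,\bS_l(\omega))\}d\omega$. Completing the square in \eqref{cost} gives
\begin{equation}\label{cost2}
J_l(\mu)=J_l^\circ(\mu)-\tfrac12\langle m,\bK_lm\rangle,\qquad J_l(\mu)\ge J_l^\circ(\mu)/\kappa .
\end{equation}
The inequality uses $\bPhi_l^{-1}\succeq\kappa^{-1}\bI\succeq\kappa^{-1}\bL(\bTh_l)$.

A \emph{step profile} is one that is constant on each cell of a finite partition into intervals. For such a profile, let $\rQ^\mu$ be the law of $\bz$ under which $z_1,\ldots,z_{T'}$ are independent with $z_k\sim\mu_{\omega_k}$. The real Fourier coordinates at the omitted frequencies are taken to be independent standard normal variables.

\begin{lemma}\label{lower}
Let $J_l(\mu)<\infty$, and let $\bF$ be a Hermitian symbol.
\begin{enumerate}
\item Let $\mu^{(n)}$ be the step profiles obtained by averaging $\mu$ over the cells of partitions whose mesh tends to zero. Then $\limsup_nJ_l(\mu^{(n)})\le J_l(\mu)$, and $\iint z^*\bF z\,\mu^{(n)}_\omega(dz)d\omega$ converges to the same integral for $\mu$.
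\item If $\mu$ is a step profile, then $T^{-1}\sum_{k=1}^{T'}z_k^*\bF(\omega_k)z_k\to\iint z^*\bF z\,\mu_\omega(dz)d\omega$ in $\rQ^\mu$-probability. For each $\epsilon>0$, uniformly over events $A$,
\[
\rP_l(A)\ge e^{-T\{J_l(\mu)+\epsilon\}}\{\rQ^\mu(A)-o(1)\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write
\begin{equation}\label{split}
J_l^\circ(\mu)=\int\KL\{\mu_\omega\|\CN(0,\bI)\}d\omega+\iint\{z^*(\bTh_l-\bI)z+\ln\det\bS_l\}\mu_\omega(dz)d\omega .
\end{equation}
By convexity, averaging does not increase the first term. The second term converges by uniform continuity, as does the integral involving $\bF$. The means converge in $\cH$, because cell averages converge in $L^2$. Part 1 now follows from \eqref{cost2}.

For part 2, the $z_k$ in one cell are independent and identically distributed. Subdivide the cells so that $\bF$ is nearly constant on each. The law of large numbers then gives the first claim. With \eqref{split}, it also gives $T^{-1}\ln(d\rQ^\mu/d\rP_l^\circ)\to J_l^\circ(\mu)$ in probability.

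By Fourier inversion, each fixed coordinate of $\bz/\sqrt T\in\cH$ converges in probability to that of $m$, and $\|\bz\|^2/T$ is bounded in probability. Since $\bK_{l,T}$ converges in norm to a compact operator, $T^{-1}\langle\bz,\bK_{l,T}\bz\rangle\to\langle m,\bK_lm\rangle$ in probability. By \eqref{ratio} and \eqref{cost2}, $T^{-1}\ln(d\rQ^\mu/d\rP_l)\to J_l(\mu)$ in probability. To finish, intersect $A$ with the event that this quantity is at most $J_l(\mu)+\epsilon$.
\end{proof}

Let $\cM$ be the set of measures of mass at most $1/2$ on $[0,1/2]\times\mathbb C^p$, with a metric for weak convergence. Identify a profile with the measure $\mu_\omega(dz)d\omega$, and put $J_l=J_l^\circ=\infty$ on the rest of $\cM$. Let $\nu_T=T^{-1}\sum_{k=1}^{T'}\delta_{(\omega_k,z_k)}$ be the empirical measure of the Fourier coefficients.

\begin{lemma}\label{upper}
The sets $\{J_l\le b\}$, $b<\infty$, are compact. For every closed $A\subseteq\cM$,
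\[
\limsup_TT^{-1}\ln\rP_l(\nu_T\in A)\le-\inf_AJ_l .
\]
\end{lemma}

\begin{proof}
The set $\cM_M=\{\mu\in\cM:\int\|z\|^2d\mu\le M\}$ is compact. On it, the maps $m_t(\mu)=2\operatorname{Re}\int e^{2\pi\ri\omega t}z\,d\mu$ are continuous, by uniform integrability. For a profile in $\cM_M$ they are the coordinates of its mean, and $\|m\|^2\le2M$.

Given $\epsilon>0$, choose a compression $\bK'$ of $\bK_l$ to finitely many coordinates with $\|\bK_l-\bK'\|\le\epsilon$. The function $\Psi(\mu)=\frac12\langle m(\mu),\bK'm(\mu)\rangle$ is continuous on $\cM_M$. On profiles in $\cM_M$ it is within $\epsilon M$ of $\frac12\langle m,\bK_lm\rangle$.

Now $2J_l^\circ(\mu)$ is the relative entropy of $2\mu$ with respect to a fixed probability measure, restricted to the closed set of measures with the correct first marginal. Its sublevel sets are therefore compact. By the entropy inequality applied to $\|z\|^2/(2\kappa)$, each lies in some $\cM_M$. On such a set, $\langle m,\bK_lm\rangle$ is a uniform limit of continuous functions. The first claim follows from \eqref{cost2}.

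For bounded continuous $f$, independence under $\rP_l^\circ$ gives
\[
T^{-1}\ln\rE_l^\circ\exp\Big(T\int f\,d\nu_T\Big)\to\int_0^{1/2}\ln\rE\,e^{f(\omega,Z_\omega)}d\omega,\qquad Z_\omega\sim\CN(0,\bS_l(\omega)).
\]
The Legendre transform of this limit is at least $J_l^\circ$. Indeed, functions of $\omega$ alone make it infinite unless the first marginal is Lebesgue measure. In the remaining case, apply Jensen's inequality to the integral over $\omega$ and then the Donsker--Varadhan formula. The large deviation upper bound with this Legendre transform as rate holds on all compact sets \citep[Theorem 4.5.3]{dz}. Thus $\limsup T^{-1}\ln\rP_l^\circ(\nu_T\in A')\le-\inf_{A'}J_l^\circ$ for compact $A'$.

On the event $\|\bz\|^2\le MT$ we have $\nu_T\in\cM_M$. Each fixed coordinate of $\bz/\sqrt T$ then differs from $m_t(\nu_T)$ by $O(\sqrt{M/T})$, the contribution of the omitted frequencies. So \eqref{ratio} is at most $T\{\Psi(\nu_T)+\epsilon M+o(1)\}$ on this event. Cover $A\cap\cM_M$ by finitely many compact subsets on which $\Psi$ varies arbitrarily little. This gives
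\begin{align*}
\limsup_TT^{-1}\ln\rP_l(\nu_T\in A,\ \|\bz\|^2\le MT)&\le\epsilon M-\inf_{A\cap\cM_M}(J_l^\circ-\Psi)\\
&\le2\epsilon M-\inf_AJ_l .
\end{align*}
Finally, $\rP_l(\|\bz\|^2>MT)\le2^{pT/2}e^{-MT/(4\kappa)}$. Let $\epsilon\to0$ and then $M\to\infty$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm1}:}
\emph{Part 3.} Let $\mu^1,\mu^2$ have finite costs and equal phase averages on $U$. Average them over a common partition whose cell boundaries include the endpoints of $U$. This preserves the equality of phase averages. The periodogram matrices on $U$ then have the same joint law under the two resulting measures $\rQ^1$ and $\rQ^2$. Hence $\rQ^1(\delta=2)+\rQ^2(\delta=1)=1$ for every periodogram classifier $\delta$ on $U$. One of the two terms is at least $1/2$, so Lemma \ref{lower} gives
\[
\limsup_T\{-T^{-1}\ln R_{\mathrm P}(U)\}\le\max\{J_1(\mu^1),J_2(\mu^2)\}.
\]

For the converse, let $\Gamma:\cM\to\cM$ average the phase of $z$ and multiply the measure by $\operatorname{dist}(\omega,\mathbb R\setminus U)$. This map is continuous, and $\Gamma(\nu_T)$ is a function of the periodogram matrices on $U$. Two profiles have the same image exactly when their phase averages agree almost everywhere on $U$.

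Take $b\ge0$ below the infimum in part 3. The sets $A_l=\Gamma(\{J_l\le b\})$ are nonempty, compact and disjoint. Choose the class $l$ for which $A_l$ is nearer to $\Gamma(\nu_T)$. An error in class $l$ forces $\nu_T$ into a closed set disjoint from $\{J_l\le b\}$. By Lemma \ref{upper}, this classifier has exponent at least $b$.

\emph{Part 1.} Take $\mu^1=\mu^2=\gamma^{\alpha_*}$ in the first argument above. Then $\rQ^1=\rQ^2$, so the argument applies to all classifiers. Both costs equal $\psi(\alpha_*)$ by \eqref{tilt}. Conversely, $R_{\mathrm B}\le\int(d\rP_1)^{1-\alpha}(d\rP_2)^\alpha$. We have
\[
(1-\alpha)\bSig_1^{-1}+\alpha\bSig_2^{-1}=\bC_T(\bTh^{(\alpha)})-(1-\alpha)\bK_{1,T}-\alpha\bK_{2,T}.
\]
By Lemma \ref{compact}, (F1) and (F2), the Gaussian integral therefore equals $e^{-T\psi(\alpha)+o(T)}$.

\emph{Part 2.} For $0\le u\le1$ put
\[
\bA(u)=\bPhi_1^{-1}+u\bL(\bD)=\bL(\bTh^{(u)})-\bK_1 .
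\]
Since $\bA(0)\succeq\kappa^{-1}\bI$, we have $u_1>0$, and $\bA(u)$ is bounded below by a positive constant for each $u<u_1$.

Fix such a $u$, and let $\bG_T=\bC_T(\bTh_1)+u\bW$. The projection on the omitted frequencies tends strongly to zero, so $\bG_T^{-1/2}\to\bL(\bTh^{(u)})^{-1/2}$ strongly. By (F1), the matrix $\bSig_1^{-1}+u\bW=\bG_T-\bK_{1,T}$ is uniformly positive definite for large $T$. By (F2), its log determinant is $\ln\det\bG_T+o(T)$. Hence
\[
\rP_1(\cL\le0)\le\rE_1e^{-u\cL}=e^{-T\psi(u)+o(T)}.
\]
Let $u\uparrow\min\{\alpha_*,u_1\}$. Interchanging the classes replaces $\psi(\alpha)$ by $\psi(1-\alpha)$ and gives the bound for class 2. So the exponent is at least the stated minimum.

The exponent is at most $\psi(\alpha_*)$ by part 1. By symmetry, it remains to show that it is at most $\psi(u_1)$ when $u_1<\alpha_*$. In that case zero belongs to the spectrum of $\bA(u_1)$. This operator is a compact perturbation of an invertible one, so it has a null vector $v\ne0$. Scale $v$ so that
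\[
\tfrac12\langle v,\bPhi_1^{-1}v\rangle=u_1\psi'(u_1)+\epsilon .
\]
Then $\frac12\langle v,\bL(\bD)v\rangle=-\psi'(u_1)-\epsilon/u_1$. By \eqref{tilt}, the profile $\mu_\omega=\CN(\hat v(\omega),\bS^{(u_1)}(\omega))$ has $J_1(\mu)=\psi(u_1)+\epsilon$. It also satisfies
\[
\iint\{z^*\bD z-\ln\det(\bTh_2\bS_1)\}\mu_\omega(dz)d\omega=-\epsilon/u_1<0 .
\]
Under a sufficiently fine step approximation, $\cL<0$ therefore has probability tending to one. Lemma \ref{lower} gives $\rP_1(\cL\le0)\ge e^{-T\{\psi(u_1)+3\epsilon\}}$ for large $T$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm2}:}
Statement 3 says that $u_1\ge\alpha_*$ and $u_2\ge1-\alpha_*$. It implies statement 1 by Theorem \ref{thm1}, and statement 1 clearly implies statement 2.

Suppose that statement 3 fails. By symmetry, we may assume $\langle v,\bA(\alpha_*)v\rangle<0$ for some finitely supported $v$. We give $\gamma^\alpha$ a nonzero mean without changing its phase average. Put $V_\omega(z)=2\operatorname{Re}\{\hat v(\omega)^*\bTh^{(\alpha)}(\omega)z\}$, and for small $\lambda>0$ define
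\[
\mu_\omega(dz)=\{1+\tanh(\lambda V_\omega(z))\}\,\gamma^\alpha_\omega(dz).
\]
The added term is odd in $z$. Hence $\mu_\omega$ is a probability law and $\bar\mu_\omega=\gamma_\omega^\alpha$.

Under $\gamma^\alpha_\omega$ we have $\rE[zV_\omega]=\hat v$ and $\rE V_\omega^2=2\hat v^*\bTh^{(\alpha)}\hat v$. Use $\tanh x=x+O(|x|^3)$ on $\mathbb R$, and $(1+x)\ln(1+x)=x+x^2/2+O(|x|^3)$ on $[-1,1]$. Uniformly in $\omega$ and $\alpha$, these give
\[
\hat m=\lambda\hat v+O(\lambda^3),\qquad\KL(\mu_\omega\|\gamma_\omega^\alpha)=\lambda^2\hat v^*\bTh^{(\alpha)}\hat v+O(\lambda^3).
\]
The log density of $\gamma_\omega^\alpha$ with respect to $\CN(0,\bS_1(\omega))$ does not depend on the phase of $z$. Therefore $J_1^\circ(\mu)=J_1(\gamma^\alpha)+\int\KL(\mu_\omega\|\gamma^\alpha_\omega)d\omega$. By \eqref{tilt} and \eqref{cost2},
\[
J_1(\mu)=\psi(\alpha)-\alpha\psi'(\alpha)+\tfrac12\lambda^2\langle v,\bA(\alpha)v\rangle+O(\lambda^3).
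\]
Fix $\lambda$ small, and then take $\alpha>\alpha_*$ close enough to $\alpha_*$. This makes $J_1(\mu)<\psi(\alpha_*)$. Since $\psi'(\alpha)<0$, we also have $J_2(\gamma^\alpha)<\psi(\alpha_*)$. Theorem \ref{thm1} gives $\EP<\EB$. \hfill$\square$

\medskip
For $b\in\mathbb C$, let $\varrho(b,\sigma^2)$ be the phase average of the scalar law $\CN(b,\sigma^2)$. It depends on $b$ only through $|b|$. The next lemma measures how well a shift can imitate extra variance.

\begin{lemma}\label{rice}
Let $b_1,b_2\ge0$, $\varepsilon>0$ and $H=d_H\{\varrho(b_1,1),\varrho(b_2,1+\varepsilon)\}$. With absolute constants,
\begin{enumerate}
\item $H\ge c\min\{\varepsilon^2,1\}$;
\item $H\ge c\varepsilon$ if $\varepsilon\le1$ and $b_1^2\le b_2^2+\varepsilon/2$;
\item $\KL\{\varrho(b,\sigma^2)\|\CN(0,\sigma^2+|b|^2)\}\le C(|b|^2/\sigma^2)^4$ if $|b|\le\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f(z)$ be $|z|^2$ or $(|z|^2-b_1^2-2)^2$, and let $f_1,f_2$ be its means under the two laws. Its moments can be computed under the Gaussian laws before phase averaging. In both cases $\rE f^2\le81(\rE f)^2$. For the first function this is direct. For the second it is the inequality $\|P\|_{L^4}\le3\|P\|_{L^2}$ for quadratic polynomials in Gaussian variables \citep[Chapter 5]{janson}. The Cauchy--Schwarz inequality then gives
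\begin{equation}\label{cs}
|f_2-f_1|\le9H(f_1+f_2).
\end{equation}
For the second function, $f_1=2(1+b_1^2)$ and
\[
f_2-f_1=\varepsilon^2+2\varepsilon b_2^2+(b_2^2+\varepsilon-b_1^2)^2\ge\max\{\varepsilon^2,\varepsilon b_1^2/2\}.
\]
To check the last bound, consider $b_1^2\le2(b_2^2+\varepsilon)$ and its complement separately. With \eqref{cs}, this proves part 1, and also part 2 when $b_1\ge1$. For part 2 with $b_1<1$, use $f=|z|^2$, for which $f_1\le2$ and $f_2-f_1\ge\varepsilon/2$.

For part 3, rescale so that $|b|^2=x\le1/2$ and $\sigma^2=1-x$. A Gaussian integral gives the $\chi^2$ divergence between the two laws:
\[
1+\chi^2=\frac1{1-x^2}\,\rE\exp\Big(\frac{2x\cos\theta-2x^2}{1-x^2}\Big),
\]
where $\theta$ is uniform. Since $\rE e^{y\cos\theta}\le e^{y^2/4}$,
\[
\KL\le\ln(1+\chi^2)\le-\ln(1-x^2)-\frac{2x^2}{1-x^2}+\frac{x^2}{(1-x^2)^2}=O(x^4).\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm3}:}
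Define
\[
G(\alpha)=g_\alpha(1/\kappa),\qquad\alpha_\kappa=\frac\kappa{\kappa-1}-\frac1{\ln\kappa},\qquad\bar u=\frac{2\kappa}{\kappa^2-1}.
\]
The function $G$ is maximized at $\alpha_\kappa$. Rearranging shows that $\alpha_\kappa\le\bar u$ exactly when $\kappa\ln\kappa\le\kappa+1$. Substitution gives $e(\kappa)=G(\min\{\bar u,\alpha_\kappa\})/G(\alpha_\kappa)$.

\emph{Part 1, lower bound.} Let $\bLam=\bP_+-\bP_-$, which is an orthogonal operator. Then
\begin{equation}\label{pinch}
\bPhi_1=\tfrac12\{\bL(\bS_1)+\bLam\bL(\bS_1)\bLam\}\preceq\tfrac12\bL(\bS_1+\kappa\bI).
\end{equation}
The function $(1/x-1/\kappa)(x+\kappa)/2$ decreases on $[1,\kappa]$ and equals $1/\bar u$ at $x=1$. Therefore
\begin{equation}\label{pointwise}
-\bar u\bD\preceq\bar u(\bTh_1-\kappa^{-1}\bI)\preceq2(\bS_1+\kappa\bI)^{-1}.
\end{equation}
Together, these bounds give $u_1\ge\min\{1,\bar u\}$. The same holds for $u_2$.

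For $0<u<\alpha<1$, the ratio
\[
\frac{\partial_rg_u(r)}{\partial_rg_\alpha(r)}=\frac{u(1-u)}{\alpha(1-\alpha)}\cdot\frac{1-\alpha+\alpha r}{1-u+ur}
\]
increases in $r$. The quotient $g_u(r)/g_\alpha(r)$ is the average of this ratio between $1$ and $r$, with weight $|\partial_rg_\alpha|$. On $[1/\kappa,\kappa]$ it is therefore smallest at $r=1/\kappa$. It follows that $\psi(u)/\psi(\alpha)\ge G(u)/G(\alpha)$.

If $\bar u<\alpha_*$, apply this with $u=\bar u$ and $\alpha=\alpha_*$. The right side is at least $1$ when $\bar u\ge\alpha_\kappa$, and at least $G(\bar u)/G(\alpha_\kappa)$ otherwise. In every case,
\begin{equation}\label{ekappa}
\psi(\min\{\alpha_*,\bar u\})\ge e(\kappa)\psi(\alpha_*).
\end{equation}
The same bound with the classes interchanged gives $\EW\ge e(\kappa)\EB$.

\emph{Part 1, upper bound.} Let $\kappa>\kappa_*$ and $p=1$. Let $\chi$ be the indicator of $[-1/4,1/4]$, and put $\bPi=\bL(\chi)$. Consider first the discontinuous pair $\bS_1=1+(\kappa-1)\chi$ and $\bS_2=\kappa$.

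The spectrum of a Toeplitz operator with a bounded real symbol is the interval between the essential infimum and supremum of the symbol \citep{hw}. So for each $\epsilon>0$ there is a unit vector $x=\bP_+x$ with $\|\bP_+\bPi x-x/2\|\le\epsilon$. Put $v=(\bI-\bPi)x$. Then $\|v\|^2=1/2+O(\epsilon)$, and $\bLam v=\bPi x+(x-2\bP_+\bPi x)$ is within $2\epsilon$ of the range of $\bPi$. The identity in \eqref{pinch} gives
\[
\langle v,\bPhi_1v\rangle=\tfrac12(1+\kappa)\|v\|^2+O(\epsilon).
\]
Let $\bB=-\bL(\bD)=(1-1/\kappa)(\bI-\bPi)$. Letting $\epsilon\to0$, we obtain $\|\bB^{1/2}\bPhi_1\bB^{1/2}\|\ge1/\bar u$.

Now approximate $\chi$ almost everywhere by continuous even functions with values in $[0,1]$. The corresponding operators $\bB^{1/2}\bPhi_1\bB^{1/2}$ converge strongly, so the lower limit of their norms is at least $1/\bar u$. The inequality $\bPhi_1^{-1}\succeq u\bB$ is equivalent to $u\|\bB^{1/2}\bPhi_1\bB^{1/2}\|\le1$. Hence $u_1\to\bar u$ along these pairs. Also $\psi\to G/4$ uniformly, so $\alpha_*\to\alpha_\kappa$. Theorem \ref{thm1} gives $\EW/\EB\to e(\kappa)$.

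For $p>1$, append independent unit white noise channels to both classes. This changes neither $\psi$ nor $u_1,u_2$, and $\bD$ has one nonzero entry.

\emph{Part 2} follows from part 1 and Theorem \ref{thm2}.

\emph{Part 4.} Let $\mu^1,\mu^2$ have equal phase averages and means $m^1,m^2$. At a fixed frequency, put
\[
k_l=\KL\{\mu^l_\omega\|\CN(\hat m^l,\bS_l)\},\qquad\xi=\sum_ig_{\alpha_*}(r_i),\qquad\zeta=\max_ig_{\alpha_*}(r_i).
\]
We claim that
\begin{equation}\label{project}
(1-\alpha_*)k_1+\alpha_*k_2\ge\xi-4\zeta .
\end{equation}
This is trivial for $p\le2$. Otherwise, project on a subspace of codimension two that is orthogonal to $\hat m^1$ and $\hat m^2$, and then average the phase. Both $\mu_\omega^l$ become the same law $\nu$. The two Gaussian laws become centered Gaussian laws $N_1$ and $N_2$. The left side of \eqref{project} is therefore at least
\[
(1-\alpha_*)\KL(\nu\|N_1)+\alpha_*\KL(\nu\|N_2)\ge-\ln\int(dN_1)^{1-\alpha_*}(dN_2)^{\alpha_*}=\sum_{i=1}^{p-2}g_{\alpha_*}(r_i').
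\]
Here the $r_i'$ are the generalized eigenvalues of the compressed covariances. They interlace: $r_i\ge r_i'\ge r_{i+2}$. The function $g_{\alpha_*}$ is nonnegative, decreases on $(0,1]$ and increases on $[1,\infty)$. So the last sum dominates $\xi$ with the terms of the two largest and two smallest eigenvalues removed. This proves \eqref{project}.

The quantity $g_\alpha(r)$ is the cumulant generating function of a centered Bernoulli variable at $\ln r$. Hence
\begin{equation}\label{gbound}
g_\alpha(r)\le\min\{(\ln r)^2/8,\ |\ln r|\}.
\end{equation}
In particular $\zeta\le\ln\kappa$. Integrating \eqref{project} over $(0,1/2)$ proves part 4.

\emph{Part 3, lower bound.} Put $\tau=k_1+k_2+(\|\hat m^1\|^2+\|\hat m^2\|^2)/\kappa$. Then $J_1(\mu^1)+J_2(\mu^2)\ge\int_0^{1/2}\tau\,d\omega$, so it suffices to prove $\tau\ge c\kappa^{-2/3}\xi$. If $\xi\ge8\zeta$, this follows from \eqref{project}. Otherwise it suffices to prove $\tau\ge c\kappa^{-2/3}\zeta$.

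Apply the map $z\mapsto x^*z$, where $x$ is a generalized eigenvector of $(\bS_1,\bS_2)$ whose eigenvalue attains $\zeta$. After scaling $x$, and relabeling the classes if necessary, we have $x^*\bS_1x=1$ and $x^*\bS_2x=1+\varepsilon$ with $\varepsilon>0$. Then $\|x\|\le1$. Put $b_l=|x^*\hat m^l|$. Phase averaging and the triangle inequality give
\[
\tau\ge\tfrac12d_H^2\{\varrho(b_1,1),\varrho(b_2,1+\varepsilon)\}+b_1^2/\kappa .
\]
By \eqref{gbound}, $\zeta\le\min\{\varepsilon^2,\ln\kappa\}$. Lemma \ref{rice} now covers three cases.
\begin{itemize}
\item If $\varepsilon\ge1$, then $\tau\ge c\ge c'\kappa^{-2/3}\ln\kappa$.
\item If $\varepsilon<1$ and $b_1^2\le\varepsilon/2$, then $\tau\ge c\varepsilon^2$.
\item If $\varepsilon<1$ and $b_1^2>\varepsilon/2$, then $\tau\ge c(\varepsilon^4+\varepsilon/\kappa)\ge c(\varepsilon^4)^{1/3}(\varepsilon/\kappa)^{2/3}=c\varepsilon^2\kappa^{-2/3}$.
\end{itemize}

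\emph{Part 3, upper bound.} We may assume that $\kappa$ is large. Let $p=1$, and fix a smooth even function $\chi\not\equiv0$ with values in $[0,1]$ that vanishes on $[1/4,1/2]$. Let $\bB=\bPhi(\chi)$ and $v=\bB e_0$, where $e_0$ is the unit vector at time zero. Then $\hat v(\omega)=\sum_{t\ge0}\chi_te^{-2\pi\ri\omega t}$ is continuous. It is nonzero almost everywhere, as is every nonzero function in the Hardy space $H^2$ \citep[Theorem 17.18]{rudin}. Take
\[
\varepsilon=\kappa^{-1/3},\qquad\bS_1=1+(\kappa-2)\chi,\qquad\bS_2=\bS_1+\varepsilon|\hat v|^2 .
\]
For large $\kappa$ this pair satisfies A1. The band $[1/4,1/2]$ alone gives $\EB\ge\psi(1/2)\ge c\varepsilon^2$.

Let $\mu_\omega^1=\CN(\sqrt\varepsilon\,\hat v(\omega),\bS_1(\omega))$ and $\mu^2_\omega=\bar\mu^1_\omega$. Since $\bPhi_1=\bI+(\kappa-2)\bB$,
\[
J_1(\mu^1)=\frac\varepsilon2\langle\bB e_0,\bPhi_1^{-1}\bB e_0\rangle\le\frac{\varepsilon\langle e_0,\bB e_0\rangle}{2(\kappa-2)}\le\frac{C\varepsilon}\kappa .
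\]
The profile $\mu^2$ has mean zero, so Lemma \ref{rice} gives $J_2(\mu^2)\le C\varepsilon^4$. Thus $\EP/\EB\le C\kappa^{-2/3}$. For $p>1$, append white noise channels to both classes and independent $\CN(0,1)$ coordinates to both profiles. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm4}:}
Fix $0<\varepsilon\le1/2$ and let $U=(1/4,1/2)$. Let $\chi$ be continuous and even, with values in $[0,1]$. Within $[0,1/2]$, let it be positive exactly on $U$, and equal to one on all of $U$ except a set of measure at most $\varepsilon^3$. Up to the common normalizing factor in A1, take
\[
\bS_1(\omega)=|1-ae^{-2\pi\ri\omega}|^{-2},\qquad1-a^2=\varepsilon^3,\qquad\bS_2=(1+\varepsilon\chi)\bS_1 .
\]
Then $c\varepsilon^2\le\EB\le C\varepsilon^2$. We describe profiles after multiplying $z$ by $1-ae^{-2\pi\ri\omega}$. This preserves divergences and equality of phase averages. It turns the two variances into $\sigma_1^2=1$ and $\sigma_2^2=1+\varepsilon\chi$.

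To bound $\EP(U)$, take $\mu^1_\omega=\CN(\sqrt\varepsilon,1)$. In the original coordinates its mean is $m_t=\sqrt\varepsilon\,a^t$ for $t\ge0$, and zero for $t<0$. By \eqref{ar}, $J_1(\mu^1)=\varepsilon^4/2$. Take $\mu^2_\omega=\varrho(\sqrt\varepsilon,1)$ on $U$ and $\mu^2_\omega=\CN(0,1)$ elsewhere. This profile has mean zero. The integrand of $J_2(\mu^2)$ vanishes outside $U$. It is at most $C\varepsilon^4$ where $\chi=1$, by Lemma \ref{rice}, and at most $2\varepsilon$ on the rest of $U$, by convexity. Hence $\EP(U)\le C\varepsilon^4$.

To bound $\EP$, let $\mu^1,\mu^2$ have equal phase averages at almost all frequencies. Let $n_l(\omega)$ be their transformed means. The Fourier coefficients of $n_l$ are $m^l_t-am^l_{t-1}$. Denote the one at $t=0$ by $b_l$. By \eqref{ar}, Parseval's identity and $\bPhi_2\preceq2\bPhi_1$,
\begin{align*}
J_l(\mu^l)&\ge\int_0^{1/2}\Big[\KL\{\mu^l_\omega\|\CN(n_l,\sigma_l^2)\}+\tfrac12|n_l-b_l|^2\Big]d\omega\\
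&\ge\frac14\int_0^{1/2}d_H^2\{\mu^l_\omega,\CN(b_l,\sigma_l^2)\}\,d\omega .
\end{align*}
Average the phases, use the triangle inequality, and keep only the sets $\{\chi=0\}$ and $\{\chi=1\}$. Each has measure at least $1/8$, so
\begin{align*}
64\{J_1(\mu^1)+J_2(\mu^2)\}&\ge d_H^2\{\varrho(b_1,1),\varrho(b_2,1)\}+d_H^2\{\varrho(b_1,1),\varrho(b_2,1+\varepsilon)\}\\
&\ge\tfrac12d_H^2\{\varrho(b_2,1),\varrho(b_2,1+\varepsilon)\}\ge c\varepsilon^2 .
\end{align*}
The last step is part 2 of Lemma \ref{rice}. Thus $\EP\ge c\EB$, while $\EP(U)\le C\varepsilon^2\EB$. Choose $\varepsilon$ small. \hfill$\square$

\medskip
From now on we assume A2 and $\ell=o(T)$. No constant depends on $p$. Let $\bH$ be multiplication by the taper, and let $\varphi(x)=x-\ln(1+x)$. Call a sequence of symbols $\bF$ \emph{regular} if $\|\bF\|\le C$, $\|\bF\|_\rF\le C\Delta$, and $\bF/\Delta$ is equicontinuous in Frobenius norm. The symbol $\bD$ is regular. So are its products with $\bS_l$, $\bTh_l$ and $\bS^{(\alpha)}$, including $\bS_1-\bS_2=\bS_1\bD\bS_2$.

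Fej\'er means approximate equicontinuous functions uniformly, in any norm. Thus for each $\epsilon>0$ there is $q=q(\epsilon,w)$ such that, for $T>4q$,
\begin{equation}\label{corner}
\bSig_l-\bC_T(\bS_l)=\bB'+\bB'',\qquad\|\bB'\|\le2\kappa,\qquad\|\bB''\|\le\epsilon,
\end{equation}
where $\bB'$ is supported on the first and last $q$ block rows and columns.

\begin{lemma}\label{dimfree}
\begin{enumerate}
\item Let $\bA$ be block circulant, with a symbol whose squared Frobenius norm is at most $M$ at every Fourier frequency. Then $\{\bSig_l-\bC_T(\bS_l)\}\bA$, $(\bH-\bI)\bA$ and $\bA(\bH-\bI)$ have Frobenius norm $o(\sqrt{TM})$.
\item If $\bF$ is regular, then $\|\bSig_T(\bF)-\bC_T(\bF)\|_\rF=o(\sqrt T\Delta)$.
\item Let $\bF$ be regular, $\|\bX\|\le C$ and $\|\bX-\bC_T(\bF)\|_\rF=o(\sqrt T\Delta)$. If the eigenvalues of $\bX$ and of all $\bF(\omega)$ lie in a fixed compact subinterval of $(-1,\infty)$, then
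\[
\tfrac12\tr\varphi(\bX)=T\int_0^{1/2}\tr\varphi(\bF(\omega))\,d\omega+o(T\Delta^2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Each block row and block column of $\bA$ has squared Frobenius norm at most $M$. By \eqref{corner}, the first norm in part 1 is at most $2\kappa\sqrt{2qM}+\epsilon\sqrt{TM}$. The other two are at most $\sqrt{2\ell M}$.

For part 2, replace $\bF$ by a Fej\'er mean of degree $q$ that is uniformly within $\epsilon\Delta$ in Frobenius norm. This costs at most $2\epsilon\sqrt T\Delta$. The remaining difference has $O(q^2)$ nonzero blocks, each of Frobenius norm $O(\Delta)$.

For part 3, let $j\ge2$. For matrices of norm at most $C$, telescoping gives
\[
|\tr\bX^j-\tr\bY^j|\le jC^{j-2}(\|\bX\|_\rF+\|\bY\|_\rF)\|\bX-\bY\|_\rF .
\]
Apply this to $\bX$ and $\bC_T(\bF)$, and then to nearby values of $\bF$. This proves the claim with $x^j$ in place of $\varphi(x)$. Now approximate $\varphi(x)/x^2$ within $\epsilon$ by a polynomial on the interval. The sum of squared moduli of the eigenvalues of a matrix is at most its squared Frobenius norm. The resulting error is therefore $O(\epsilon T\Delta^2)$.
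\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm5}:}
We have $\sum_i(r_i-1)^2=\|\bS_1^{1/2}\bD\bS_1^{1/2}\|_\rF^2$ and $r_i\in[1/\kappa,\kappa]$. Hence $c\Delta^2\le\psi(\alpha_*)\le C\Delta^2$.

\emph{The Bayes risk.} Let $\rQ=N(0,\bSig_T(\bS^{(\alpha_*)}))$. Put
\[
\bF=\bTh_l(\bS^{(\alpha_*)}-\bS_l),\qquad\bX=\bSig_l^{-1}\bSig_T(\bS_l\bF).
\]
The symbol $\bF$ is a bounded multiple of $\bD\bS^{(\alpha_*)}$, so it is regular. The eigenvalues of $\bF$ and $\bX$ lie in $[1/\kappa-1,\kappa-1]$. Moreover,
\[
\bSig_l\{\bX-\bC_T(\bF)\}=\{\bSig_T(\bS_l\bF)-\bC_T(\bS_l\bF)\}-\{\bSig_l-\bC_T(\bS_l)\}\bC_T(\bF).
\]
By Lemma \ref{dimfree} and \eqref{tilt}, $\KL(\rQ\|\rP_l)=\frac12\tr\varphi(\bX)=T\psi(\alpha_*)+o(T\Delta^2)$. Under $\rQ$, the variance of $\ln(d\rQ/d\rP_l)$ is $\frac12\tr\bX^2=O(T\Delta^2)$. One of the two Bayes decisions has $\rQ$-probability at least $1/2$. Since $T\Delta^2\to\infty$, Chebyshev's inequality and a change of measure give
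\begin{equation}\label{bayes}
\ln R_{\mathrm B}\ge-T\psi(\alpha_*)-o(T\Delta^2).
\end{equation}

\emph{A Chernoff bound.} Let $\bW_\ell=\bH\bW\bH$, so that $Q_\ell=\frac12\bz^\top\bW_\ell\bz$. The omitted frequencies contribute $O(\Delta)$ in Frobenius norm. By Lemma \ref{dimfree}, both $\bW_\ell-\bC_T(\bD)$ and $\bSig_l\bW_\ell-\bC_T(\bS_l\bD)$ have Frobenius norm $o(\sqrt T\Delta)$. The definition of $\beta_\ell$ and the same lemma give
\begin{align*}
\rE_1\cL_\ell&=T\int_0^{1/2}\tr\varphi(\bS_1\bD)\,d\omega+o(T\Delta^2),\\
\rE_2\cL_\ell&=\rE_1\cL_\ell-\tfrac12\tr\{\bW_\ell\bSig_T(\bS_1-\bS_2)\}=-T\int_0^{1/2}\tr\varphi(-\bS_2\bD)\,d\omega+o(T\Delta^2).
\end{align*}
The two classes thus play symmetric roles, and it suffices to treat class 1. Suppose that $u=u_T\in[0,1]$ satisfies
\begin{equation}\label{safe}
u\bW_\ell\succeq-(1-c)\bSig_1^{-1}\qquad\text{for a fixed }c>0 .
\end{equation}
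Then $\ln\rE_1e^{-u\cL_\ell}=\frac12\tr\varphi(u\bSig_1\bW_\ell)-u\rE_1\cL_\ell$. Part 3 of Lemma \ref{dimfree}, with $\bF=u\bS_1\bD$, yields
\begin{equation}\label{chern}
\ln\rP_1(\cL_\ell\le0)\le-T\psi(u)+o(T\Delta^2).
\end{equation}

\emph{Part 1.} The taper is at most $q/\ell$ on the support of $\bB'$ in \eqref{corner}. Hence
\[
\|\bH\{\bSig_1-\bC_T(\bS_1)\}\bH\|\le\epsilon+2\kappa q^2/\ell^2 .
\]
The taper is also $1/\ell$-Lipschitz on $\mathbb Z/T\mathbb Z$, so its commutator with a cyclic shift by $j$ has norm at most $|j|/\ell$. The matrix square root is Lipschitz in operator norm on $\{\bS\succeq\bI\}$. We may therefore approximate $\bS_1^{1/2}$ within $\epsilon$ by a Fej\'er mean of degree $q=q(\epsilon,w)$, and obtain
\[
\|\bH\bC_T(\bS_1^{1/2})-\bC_T(\bS_1^{1/2})\bH\|\le2\epsilon+\sqrt\kappa\,q(q+1)/\ell .
\]
Choose $\epsilon$ small in terms of $\kappa$, and then $\ell_0$ large in terms of $\kappa$ and $w$. For $\ell\ge\ell_0$, the two displays give
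\[
\|\bC_T(\bTh_1^{1/2})\bH\bSig_1\bH\bC_T(\bTh_1^{1/2})\|\le1+1/\kappa .
\]
Equivalently, $\bH\bC_T(\bTh_1)\bH\preceq(1+1/\kappa)\bSig_1^{-1}$. Since $\bD\succeq-(1-1/\kappa)\bTh_1$, it follows that $\bW_\ell\succeq-(1-\kappa^{-2})\bSig_1^{-1}$. So \eqref{safe} holds with $u=\alpha_*$. Combine \eqref{chern}, its analogue for class 2, \eqref{bayes}, and $R_{\mathrm B}\le R(\delta_\ell)$.

\emph{Part 2.} We use the standard splitting of a Toeplitz matrix into a circulant and a skew-circulant matrix \citep[see, e.g.,][]{ng}. Let $\bC_T^-(\bF)$ be defined like $\bC_T(\bF)$, but with the frequencies $(k+\frac12)/T$. For a trigonometric polynomial of degree less than $T$,
\[
\bSig_T(\bF)=\tfrac12\{\bC_T(\bF)+\bC_T^-(\bF)\}.
\]
Apply this to Fej\'er means of $\bS_1$, which lie between $\bI$ and $\kappa\bI$. It gives $\bSig_1\preceq\frac12(1+o(1))\bC_T(\bS_1+\kappa\bI)$. By \eqref{pointwise}, $\bar u\bW\succeq-(1+o(1))\bSig_1^{-1}$.

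For each fixed $\epsilon>0$, condition \eqref{safe} therefore holds eventually with $\ell=1$ and $u=(1-\epsilon)\min\{\alpha_*,\bar u\}$. By concavity and \eqref{ekappa}, $\psi(u)\ge(1-\epsilon)e(\kappa)\psi(\alpha_*)$. The claim follows from \eqref{bayes} and \eqref{chern}, applied to both classes.

\emph{Part 3.} We have $\operatorname{rank}\bD(\omega)\le s$ and $\|\bD(\omega)\|\le1$. Hence $\bW=\bA\bB$, where $\bA$ and $\bB$ are block circulant and their symbols have squared Frobenius norm at most $s$. Then
\[
2\beta_\ell=\tr[\{\bSig_1\bH-\bC_T(\bS_1)\}\bA\cdot\bB\bH]+\tr[\bC_T(\bS_1)\bA\cdot\bB(\bH-\bI)].
\]
By the Cauchy--Schwarz inequality and part 1 of Lemma \ref{dimfree}, this is $o(Ts)=o(T\Delta^2)$. Removing $\beta_\ell$ therefore does not affect \eqref{chern}. \hfill$\square$

\end{document}
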